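\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Tight Convergence and Rank Bounds for Improving Direction Cuts\\
in Mixed Integer Bilevel Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
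\maketitle

\begin{abstract}
Battista and Ralphs showed that the $k$-opt relaxation of a mixed integer
bilevel linear optimization problem is described by integrality and by cuts from
improving directions of 1-norm at most $k$. Their cuts are constructed from the
convex hull being described, and they require integer slacks in the follower's
constraints. We remove both restrictions and determine how quickly the hull is
approached. Starting from the LP relaxation, we alternate the closure of these
cuts with the mixed integer hull. The gap then decreases geometrically, at a
rate that depends only on $k$ and the coefficients of the follower's variables
in the follower's problem. For an integer follower with $m_2$ constraints, $n_2$
variables and constraint coefficients bounded by $\Delta$, the relative gap is
at most $\varepsilon$ after $O(k^2(m_2\Delta^2+n_2)\log(1/\varepsilon))$ rounds.
A pure integer problem in $[0,D]^n$ has rank
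$O(k^2(m_2\Delta^2+n_2)\,n\log(nD))$. Both bounds are attained up to absolute
constants, even if cuts from all improving directions and all improving
solutions are allowed.
\end{abstract}

\section{Introduction}

In a bilevel optimization problem, a \emph{leader} commits to a decision and a
\emph{follower} answers with an optimal solution of a problem that depends on
it. When all functions are linear and some variables are integer, we have a
\emph{mixed integer bilevel linear optimization problem} (MIBLP). Branch-and-cut
solvers for MIBLPs begin by dropping both integrality and the optimality of the
follower's answer. The first is restored with the tools of mixed integer linear
optimization (MILP). For the second, the most effective general cuts come from
directions along which the follower can improve~\citep{TR25}.

The two tasks interfere with each other. A cut that removes a suboptimal answer
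may create fractional vertices, and removing those may expose new suboptimal
answers. This paper determines how long the alternation can last.

\subsection{Definitions and Notation}

The leader chooses $x\in X=\Z_+^{r_1}\times\R_+^{n_1-r_1}$ and the follower
chooses $y\in Y=\Z_+^{r_2}\times\R_+^{n_2-r_2}$. We write $z=(x,y)$,
$n=n_1+n_2$ and $[j]=\{1,\dots,j\}$. The optimistic problem is
\begin{equation}\tag{MIBLP}
\min\Big\{cx+d^1y \;\Big|\; x\in X,\ A^1x+G^1y\ge b^1,\
y\in\operatorname{argmin}\{d\bar y\mid Ax+G\bar y\ge b,\ \bar y\in Y\}\Big\}.
\end{equation}
All data are rational, and we scale $A,G,b,d$ to be integer. The system
$Ax+Gy\ge b$ has $m=m_2+n_2$ rows, namely $m_2$ constraints and the
inequalities $y\ge0$. Its slack vector is $s(z)=Ax+Gy-b$. The rows of $G$ are
$g_1,\dots,g_m$, the number $\Delta$ bounds the absolute values of its entries,
and $\delta\ge1$ is its largest absolute subdeterminant. The subscripts $I$ and
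$C$ select the follower's integer and continuous coordinates. The follower is
\emph{integer} if $r_2=n_2$.

The LP and MILP relaxations have feasible regions
\[
\PP=\{z\mid x\ge0,\ A^1x+G^1y\ge b^1,\ s(z)\ge0\},\qquad
\cS=\PP\cap(X\times Y),
\]
and $\F$ is the feasible region of (MIBLP). We make two standard assumptions.

\begin{assumption}
The polyhedron $\PP$ is a polytope.
\end{assumption}
\begin{assumption}\label{as:link}
Only integer variables of the leader have nonzero columns in $A$.
\end{assumption}

\citet{BR25} assume in addition that $s(z)$ is integer on $\cS$, which in effect
excludes continuous variables from the follower's problem. We do not make this
assumption.

\subsection{Improving Directions}

The \emph{improving feasible directions} at $z\in\cS$ form the set
\[
\W(z)=\{w\in\Z^{r_2}\times\R^{n_2-r_2}\mid dw<0,\ s(z)+Gw\ge0\}.
\]
A point of $\cS$ lies in $\F$ exactly when this set is empty. Forbidding only
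directions of length at most $k$ gives the \emph{$k$-opt relaxation} $\F(k)$,
defined in Section~\ref{sec:kopt}. It was introduced for binary followers by
\citet{SPR23} and extended by \citet{BR25}. Throughout, $k$ is a positive
integer.

\subsection{Valid Inequalities}

For an integer follower, a direction $v\in\Z^{n_2}$ with $dv<0$ and a solution
$y^*\in\Z^{n_2}$ define the open convex sets
\[
\C_{\rm ID}(v)=\{z\mid s(z)+Gv>-\mathbf 1\},\qquad
\C_{\rm IS}(y^*)=\{z\mid dy>dy^*,\ Ax+Gy^*>b-\mathbf 1\}.
\]
Neither set meets $\F$ \citep{WX17,FLMS17,FLMS18}. Given a relaxation $\QQ$, we
call an inequality valid for $\conv(\QQ\setminus\C_{\rm ID}(v))$ an
\emph{improving direction intersection cut} (IDIC), and a \emph{$k$-IDIC} if
$\norm v_1\le k$. \emph{Improving solution intersection cuts} (ISICs) are
defined in the same way. This is the broad sense used in the closures of
\citet[Section~3.2]{BR25}, and it includes the cuts obtained from LP bases.

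The main result of \citet[Theorem~6 and Corollary~1]{BR25} is that $k$-IDICs are
valid for $\F(k)$ and separate each $z\in\cS$ outside $\conv(\F(k))$. Together
with integrality, they therefore describe this hull. The proof takes
$\QQ=\conv(\F(k)\cup\{z\})$, so it presupposes the hull. Those authors suggest
that a cutting plane method starting from $\PP$ could compute the same bounds,
but they do not analyze its convergence.

Finite algorithms are known in the pure integer case. See \citet{DR09}, the
binary cutting plane method of \citet{GLLST24}, and the branch-and-cut method of
\citet{TGLLS26}, which separates cuts from improving directions by linear
optimization. Convergence of iterated closures in the limit has been established
for MILPs by \citet{OM01} and \citet{DW12}, and for mixed integer nonlinear
problems by \citet{QD26}. We know of no earlier convergence rate or tight rank
bound for IDICs.

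\subsection{Contribution}

A \emph{round} adds all $k$-IDICs of the current relaxation and then takes the
mixed integer hull. The first round is applied to $\PP$. We obtain three
results.

First, we extend IDICs and the separation theorem of \citet{BR25} to followers
with continuous variables (Theorem~\ref{thm:sep}).

Second, we prove that the rounds converge geometrically to $\conv(\F(k))$
(Theorem~\ref{thm:main}). The rate does not depend on $A$, $b$, the leader's
constraints, the number of leader variables, or the ranges of the variables. For
an integer follower, $O(V\log(1/\varepsilon))$ rounds reduce every gap to a
fraction $\varepsilon$ of its initial value, where
$V\le k^2(m_2\Delta^2+n_2)$. For a pure integer problem in $[0,D]^n$, the hull
is reached after $O(Vn\log(nD))$ rounds.

Third, we construct instances that attain both of these bounds up to absolute
constants (Theorem~\ref{thm:lower}). With a single continuous leader variable,
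no finite sequence of IDICs, ISICs and MILP cuts need close the gap. An
asymptotic statement is therefore the most that can hold in general.

\subsection{Outline}

Section~\ref{sec:kopt} defines the hierarchy. Section~\ref{sec:valid} develops
the cuts and proves the upper bounds. Section~\ref{sec:lower} proves the lower
bounds, and Section~\ref{sec:conc} concludes.

\section{The $k$-opt Hierarchy}\label{sec:kopt}

We measure the length of a direction on its integer coordinates and set
\[
\F(k)=\{z\in\cS\mid \text{no } w\in\W(z)\text{ has }\norm{w_I}_1\le k\}.
\]
\citet{BR25} use $\norm w_1$ instead. The two definitions agree for an integer
follower. Otherwise, our set lies between $\F$ and theirs. The following example
shows why the change is needed.

\begin{example}\label{ex:open}
Let the follower minimize $-y_1$ subject to $y_1+y_2\le1$, $y_1\in\Z_+$,
$y_2\in\R_+$. The only improving feasible direction at $(0,y_2)$ is $(1,-y_2)$.
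Under the full 1-norm, the first level of the hierarchy is thus
$\{(1,0)\}\cup\{(0,y_2)\mid 0<y_2\le1\}$. Its convex hull is not closed, so no
family of cuts describes it. Under our definition, $\F(1)=\F=\{(1,0)\}$.
\end{example}

Long directions can be shortened by the decomposition argument of
\citet{CGST86}, which we repeat in the form needed here.

\begin{proposition}\label{prop:short}
Let $z\in\cS$ and $w\in\W(z)$. Then some $w'\in\W(z)$ satisfies
$\norm{w'_I}_1\le\norm{w_I}_1$ and $\norm{Gw'}_\infty\le n_2\delta$. In
particular, $\F(k)=\F$ for $k\ge r_2n_2\delta$.
\end{proposition}

\begin{proof}
Consider the cone of all $u$ such that $g_iu\ge0$ whenever $g_iw\ge0$ and
$g_iu\le0$ whenever $g_iw\le0$. It is pointed because $G$ contains the identity
matrix. Each extreme ray is generated by a vector $u$ of signed maximal minors
of $n_2-1$ independent rows of $G$. Such a $u$ is integer, and
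$\norm{Gu}_\infty\le\delta$ by cofactor expansion.

Write $w=\sum_j\alpha_ju^j$ with $\alpha\ge0$ and at most $n_2$ generators.
Split $w$ into $\lfloor\alpha_j\rfloor$ copies of each $u^j$ and the remainder
$\sum_j(\alpha_j-\lfloor\alpha_j\rfloor)u^j$. Every piece $w'$ has integer
$w'_I$ and satisfies $\norm{Gw'}_\infty\le n_2\delta$. Since all pieces lie in
the cone, $g_iw'$ is between $0$ and $g_iw$ for every $i$. Hence
$s(z)+Gw'\ge0$ and $|w'_j|\le|w_j|$ for all $j$. At least one piece has $dw'<0$.
The last claim follows from $\norm{w'}_\infty\le\norm{Gw'}_\infty$.
\end{proof}

\section{Valid Inequalities and Convergence}\label{sec:valid}

\subsection{Bilevel Free Sets}

We fix the integer part $v$ of a direction and eliminate its continuous part by
duality. Fixing the follower's integer variables and dualizing the others is a
familiar step in decomposition methods~\citep{ZA14}. Here it is applied to
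directions. Let $\E$ be the finite set of primitive integer generators of the
extreme rays of
\[
\K=\{(\lambda,\mu)\in\R^m_+\times\R_+\mid\lambda G_C=\mu d_C\}.
\]

\begin{definition}
For $v\in\Z^{r_2}$, let $\C(v)$ be the set of $z\in\R^n$ such that, for all
$(\lambda,\mu)\in\E$,
\begin{equation}\label{eq:C}\tag{BFS}
\lambda\big(s(z)+G_Iv\big)>
\begin{cases}\mu\,d_Iv&\text{if }\mu>0,\\ -1&\text{if }\mu=0.\end{cases}
\end{equation}
\end{definition}

For an integer follower, $\E$ consists of the unit vectors. Then
$\C(v)=\C_{\rm ID}(v)$ if $dv<0$, and $\C(v)=\emptyset$ otherwise. We therefore
keep the name $k$-IDIC for cuts from $\C(v)$ with $\norm v_1\le k$. In
Example~\ref{ex:open}, $\C(1)=\{y\mid -2<y_1<1\}$, which gives the cut
$y_1\ge1$.

\begin{theorem}\label{thm:sep}
A point $z\in\cS$ lies in $\C(v)$ if and only if some $w\in\W(z)$ has $w_I=v$.
Consequently, for every polytope $\QQ\supseteq\F(k)$,
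\begin{itemize}
\item[$(1)$] the $k$-IDICs of $\QQ$ are valid for $\F(k)$; and
\item[$(2)$] each vertex of $\QQ$ in $\cS\setminus\F(k)$ violates one of them.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\xi=s(z)+G_Iv$. A suitable $w$ exists exactly when the system
$G_Cu\ge-\xi$, $d_Cu<-d_Iv$ has a solution. By Motzkin's transposition theorem
\citep[Section~7.8]{S86}, this holds exactly when every $(\lambda,\mu)\in\K$
satisfies $\lambda\xi\ge\mu d_Iv$, with strict inequality if $\mu>0$. It
suffices to test the elements of $\E$. If $\mu=0$, then $\lambda G_C=0$, so
$\lambda\xi$ is an integer by Assumption~\ref{as:link}. In that case
$\lambda\xi\ge0$ is equivalent to $\lambda\xi>-1$. This proves the first claim.

It follows that $\F(k)=\cS\setminus\bigcup_{\norm v_1\le k}\C(v)$, which gives
(1). A vertex of $\QQ$ that lies in $\C(v)$ does not belong to the polytope
$\conv(\QQ\setminus\C(v))$, which gives (2).
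\end{proof}

The proof also shows that $\F(k)$ is compact. Taking
$\QQ=\conv(\F(k)\cup\{z\})$ recovers the separation result of \citet{BR25}
without their assumption on the slacks.

\subsection{Closures and Rank}

\begin{definition}
For fixed $k$, let $\PP^0=\PP$ and
\begin{equation}\label{eq:round}\tag{RND}
\PP^{r+1}=\conv\Big((X\times Y)\cap
\bigcap_{v\in\Z^{r_2},\ \norm v_1\le k}\conv\big(\PP^r\setminus\C(v)\big)\Big).
\end{equation}
The \emph{rank} is the least $r$ with $\PP^r=\conv(\F(k))$, or $\infty$ if there
is none.
\end{definition}

The inner intersection is the IDIC closure of \citet{BR25}, restricted to short
directions. They show that this closure can stall when integrality is not
enforced, which is the reason for the outer operation.

Removing $\C(v)$ from a polytope leaves a finite union of polytopes, and so does
intersecting a polytope with $X\times Y$. Hence the sets $\PP^r$ are nested
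polytopes containing $\F(k)$. For $r\ge1$, their vertices lie in $\cS$.

\subsection{The Rate of Convergence}

The idea of the proof is that a short direction consumes only a bounded amount
of each slack. To leave $\C(v)$, a point must therefore push some slack down
across one of a bounded number of thresholds. A bounded concave function detects
every such crossing, as in the proof of Doob's crossing inequality for
martingales.

Let $\bar\Delta=\max\{\Delta,\norm d_\infty\}$, and let $\Lambda$ be the largest
1-norm of an element of $\E$, with $\Lambda=1$ if $\E=\emptyset$. Note that
$\Lambda$ depends only on $G_C$ and $d_C$. We use the constants
\[
\begin{array}{l|ccc}
 &\nu&\omega&U_i\quad(i\in[m])\\\hline
\text{integer follower}&1&1&\min\{k\norm{g_i}_\infty,\ n_2\delta\}\\
\text{any other follower}&2&2\Lambda^2&4k\bar\Delta\Lambda^3
\end{array}
\]
and define
\[
V=\sum_{i=1}^m\frac{U_i(U_i+1)}2,\qquad
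\psi(z)=\sum_{i=1}^m\sum_{\tau=1}^{U_i}\min\{\omega s_i(z),\tau\}.
\]
The function $\psi$ is concave, and $0\le\psi\le V$ on $\PP$. Moreover,
\begin{equation}\label{eq:V}
1\le V\le\begin{cases}
\min\{k^2(m_2\Delta^2+n_2),\ mn_2^2\delta^2\}&\text{for an integer follower},\\
16mk^2\bar\Delta^2\Lambda^6&\text{otherwise.}\end{cases}
\end{equation}

\begin{proposition}\label{prop:cross}
Let $z\in\cS\setminus(\F(k)\cup\C(0))$. There is a $v\in\Z^{r_2}$ with
$\norm v_1\le k$ such that, for every $z'\in\PP\setminus\C(v)$, some $i\in[m]$
and $\tau\in[U_i]$ satisfy
\[
\omega s_i(z)\ge\tau\quad\text{and}\quad\omega s_i(z')\le\tau-1 .
\]
\end{proposition}

\begin{proof}
\emph{Integer follower.} By Proposition~\ref{prop:short}, there is a
$v\in\W(z)$ with $\norm v_1\le k$ and $|g_iv|\le U_i$ for all $i$. If
$z'\in\PP\setminus\C(v)$, then $0\le s_i(z')\le-g_iv-1$ for some $i$. Since
$s_i(z)\ge-g_iv$, we may take $\tau=-g_iv$.

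\emph{Any other follower.} We first show that the numbers $\lambda s(z)$ have
small denominators. The inequalities of $\C(0)$ with $\mu=0$ hold throughout
$\PP$. Since $z\notin\C(0)$, some $(\lambda',\mu')\in\E$ with $\mu'>0$ has
$\lambda's(z)=0$. For every $(\lambda,\mu)\in\E$ we have
$(\mu'\lambda-\mu\lambda')G_C=0$, and therefore
\begin{equation}\label{eq:den}
\mu'\lambda s(z)=(\mu'\lambda-\mu\lambda')s(z)\in\Z .
\end{equation}

By Theorem~\ref{thm:sep}, choose $v$ with $\norm v_1\le k$ and $z\in\C(v)$. A
point $z'\in\PP\setminus\C(v)$ violates one of the inequalities \eqref{eq:C}.
Write it as $\lambda s(\cdot)>\theta$, where $\theta$ is an integer and
$\theta\le(\mu d_I-\lambda G_I)v\le k\bar\Delta\Lambda$. By \eqref{eq:den} and
$\mu'\le\Lambda$,
\[
\lambda s(z)\ge\theta+1/\Lambda,\qquad\lambda s(z')\le\theta .
\]
Let $\hat s_i=\min\{s_i(z),2k\bar\Delta\Lambda\}$. Then also
$\lambda\hat s\ge\theta+1/\Lambda$, because truncating a coordinate with
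$\lambda_i\ge1$ leaves $\lambda\hat s\ge2k\bar\Delta\Lambda\ge\theta+1$. As
$\norm\lambda_1\le\Lambda$, some $i$ satisfies
$\hat s_i-s_i(z')\ge1/\Lambda^2$.

Put $\tau=\lfloor\omega\hat s_i\rfloor\le U_i$. Then $\omega s_i(z)\ge\tau$ and
$0\le\omega s_i(z')\le\omega\hat s_i-2\le\tau-1$.
\end{proof}

The next result turns a crossing into a decrease of $\psi$. It disposes of
points in $\C(0)$ by using that the associated disjunction is facial in the
sense of \citet{B79}.

\begin{proposition}\label{prop:descent}
For $r\ge0$, let $Z^r=(\PP^{r+1}\cap\cS)\setminus\C(0)$. Then
\begin{itemize}
\item[$(1)$] $\PP^{r+\nu}\subseteq\conv(Z^r)$; and
\item[$(2)$] every $z\in Z^r\setminus\F(k)$ is a convex combination
$\sum_l\alpha_lz^l$ of points of $\PP^r$ with
$\sum_l\alpha_l\psi(z^l)\le\psi(z)-1$.
\end{itemize}
\end{proposition}

\begin{proof}
(1) For an integer follower, $\C(0)=\emptyset$ and the claim is immediate.
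Otherwise, $\PP^{r+1}\setminus\C(0)$ is the union of the sets
$\{z\in\PP^{r+1}\mid\lambda s(z)=0\}$ over $(\lambda,\mu)\in\E$ with $\mu>0$.
These sets are faces of $\PP^{r+1}$, so their vertices lie in $Z^r$. Hence
$\PP^{r+2}\subseteq\conv(\PP^{r+1}\setminus\C(0))\subseteq\conv(Z^r)$.

(2) Take $v$ from Proposition~\ref{prop:cross}. By \eqref{eq:round}, $z$ is a
convex combination $\sum_l\alpha_lz^l$ with $z^l\in\PP^r\setminus\C(v)$. Form an
affine function $\bar\psi$ from $\psi$ by replacing the term indexed by
$(i,\tau)$ with the constant $\tau$ if $\omega s_i(z)\ge\tau$, and with
$\omega s_i(\cdot)$ otherwise. Then $\bar\psi(z)=\psi(z)$, and $\bar\psi$
dominates $\psi$ term by term. At each $z^l$, Proposition~\ref{prop:cross}
supplies a term in which the difference is at least $1$. Thus
\[
\sum_l\alpha_l\psi(z^l)\le\sum_l\alpha_l\big(\bar\psi(z^l)-1\big)=\psi(z)-1.
\qedhere
\]
\end{proof}

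We can now prove the main result.

\begin{theorem}\label{thm:main}
With $V$ as in \eqref{eq:V}, the sequence \eqref{eq:round} has these properties.
\begin{itemize}
\item[$(1)$] Let $f$ be affine, with $f\le0$ on $\F(k)$ and $f\le\gamma$ on
$\PP$, where $\gamma\ge0$. Then, for all integers $j\ge0$,
\[
f\le2\gamma\,e^{-j/(2V)}\quad\text{on }\PP^{\nu j}.
\]
\item[$(2)$] If $\F(k)=\emptyset$, then $\PP^{\nu(V+1)}=\emptyset$.
\item[$(3)$] If all variables are integer and $\PP\subseteq[0,D]^n$ with
$D\ge1$, then $\PP^r=\conv(\F(k))$ for all $r>2V(n\ln(nD)+\ln2)$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Put $\gamma_j=\gamma(1-\frac1{2V})^j$. Since $\psi\le V$, it suffices to
prove that
\begin{equation}\label{eq:inv}
f(z)\le\gamma_j\Big(1+\frac{\psi(z)}V\Big)\qquad\text{for all }z\in\PP^{\nu j}.
\end{equation}
This holds for $j=0$. Assume it for $j$, and let $z\in Z^{\nu j}$. If
$z\in\F(k)$, then $f(z)\le0$. If not, Proposition~\ref{prop:descent}(2) gives
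\[
f(z)=\sum_l\alpha_lf(z^l)
\le\gamma_j\Big(1+\frac{\psi(z)}V-\frac1V\Big)
\le\gamma_{j+1}\Big(1+\frac{\psi(z)}V\Big),
\]
where the last step uses $1+\psi(z)/V\le2$. So the convex function
$f-\gamma_{j+1}(1+\psi/V)$ is nonpositive on $Z^{\nu j}$. By
Proposition~\ref{prop:descent}(1), it is nonpositive on $\PP^{\nu(j+1)}$.

(2) We show by induction that $\psi\ge j$ on $\PP^{\nu j}$. If this holds for
$j$, then $\psi\ge j+1$ on $Z^{\nu j}$ by Proposition~\ref{prop:descent}(2).
Concavity extends the bound to $\PP^{\nu(j+1)}$. Since $\psi\le V$, the claim
follows.

(3) If $\F(k)=\emptyset$, then (2) applies, because $2\ln2>1$. Otherwise, choose
unit vectors that span a complement of the direction space of the affine hull of
$\F(k)$. The normals of the facets and of the equations of $\conv(\F(k))$ can
each be chosen orthogonal to $n-1$ independent vectors, taken from these unit
vectors and from differences of points of $\F(k)$.

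By Cramer's rule, $\conv(\F(k))$ is thus described by inequalities
$f(z)=a(z-z^0)\le0$ with $z^0\in\F(k)$, $a\in\Z^n$ and
$\norm a_\infty\le(n-1)!\,D^{n-1}$. Each such $f$ is at most $(nD)^n$ on $\PP$.
By (1), $f<1$ on $\PP^r$. The vertices of $\PP^r$ are integer, so $f\le0$ on
$\PP^r$.
\end{proof}

\begin{corollary}
If $\F(k)\ne\emptyset$, $0<\varepsilon<1$ and
$r\ge\nu\lceil2V\ln(2/\varepsilon)\rceil$, then
\[
\conv(\F(k))\subseteq\PP^r\subseteq(1-\varepsilon)\conv(\F(k))+\varepsilon\PP .
\]
For $k\ge r_2n_2\delta$, this holds with $\F$ in place of $\F(k)$. In
particular, for a pure integer problem in $[0,D]^n$, the hull $\conv(\F)$ is
reached in $O(mn_2^2\delta^2\,n\log(nD))$ rounds.
\end{corollary}

\begin{proof}
For each $a\in\R^n$, apply Theorem~\ref{thm:main}(1) to
$f(z)=az-\max_{z'\in\F(k)}az'$ with $\gamma=\max_\PP f$, and compare support
functions. The other claims follow from Proposition~\ref{prop:short},
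Theorem~\ref{thm:main}(3) and \eqref{eq:V}.
\end{proof}

No such result holds if ISICs are used in place of IDICs.

\begin{example}
Let $x,y\in\Z_+$, and let the follower minimize $y$ subject to $x\le y\le D$,
for a positive integer $D$. The direction $v=-1$ gives the cut $y\le x$, which
completes the description of $\conv(\F)$.

On the other hand, each set $\C_{\rm IS}(y^*)$ contains at most one of the $D$
points $(j,j+1)$, $0\le j<D$, namely the one with $j=y^*$. Such a point survives
a round of ISICs and the integer hull whenever both of its neighbors were
present before the round. So at least $D/2$ rounds are needed.
\end{example}

\section{Lower Bounds}\label{sec:lower}

All followers in this section are integer, and the instances satisfy all the
assumptions of \citet{BR25}. We allow stronger rounds than before. Let
$\QQ^0=\PP$, and obtain $\QQ^{r+1}$ from $\QQ^r$ as in \eqref{eq:round}, but
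using \emph{all} sets $\C(v)$ and \emph{all} sets $\C_{\rm IS}(v)$,
$v\in\Z^{n_2}$. We call these the \emph{cutting sets}. Then
$\conv(\F)\subseteq\QQ^r\subseteq\PP^r$ for every $k$. Any method that applies
$r$ rounds of IDICs and ISICs, each followed by any number of MILP cuts, retains
all of $\QQ^r$.

We work on the face $y=0$ of $\PP$. There the two families agree: if the linking
variables of $(x,0)\in\PP$ are integer, then
\begin{equation}\label{eq:face}
(x,0)\in\C(v)\iff(x,0)\in\C_{\rm IS}(v)\iff Ax+Gv\ge b\ \text{ and }\ dv<0 .
\end{equation}
We begin with a small instance, patterned on the example of infinite split rank
due to \citet{CKS90}.

\begin{example}
Fix an integer $a\ge1$. The leader chooses $t\in\Z$ and $h$ with
$0\le h\le\min\{t,2a+1-t\}$. The follower maximizes $y_1+y_2$ over $y\in\Z^2_+$
subject to
\[
(a+1)y_1+y_2\le t,\qquad y_1+(a+1)y_2\le2a+1-t .
\]
Apart from $0$, the only solutions are $(0,1)$, for $1\le t\le a$, and $(1,0)$,
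for $a+1\le t\le2a$. So on the face $y=0$, the set $\F(k)$ consists of
$(t,h)=(0,0)$ and $(2a+1,0)$.

Suppose that $(a,\eta)$ and $(a+1,\eta)$ lie on this face of $\QQ^r$, as they do
for $r=0$ and $\eta=a$. By \eqref{eq:face}, a cutting set that meets the face at
$t=a$ misses $(0,0)$, $(2a+1,0)$ and $(a+1,\eta)$. Their convex hull contains
$(a,h)$ for $0\le h\le\eta a/(a+1)$. The case $t=a+1$ is symmetric.

If $h$ is continuous, points of positive height remain forever. The rank is then
infinite, already for $\Delta=2$. If $h$ is integer, the heights $\eta-1$
survive, because $\eta\le a$. The rank is then at least $a$, which is
exponential in the size of this four-variable instance.
\end{example}

Matching Theorem~\ref{thm:main} requires a larger construction.

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $\Delta\ge4$ and $1\le k\le\Delta^{\sqrt p}$ be integers. Put
$M=pk^2\Delta^2$ and $c_0=10^{-6}$. The following instances exist, each having
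an integer follower with $m_2\le16p$, $n_2\le6p\Delta$ and entries of $G$
bounded by $\Delta$, so that $V\le18M$.
\begin{itemize}
\item[$(1)$] An instance with one continuous leader variable and an affine
function $f$, with $f\le0$ on $\F(k)\neq\emptyset$ and $\gamma=\max_\PP f>0$,
such that
\[
\max_{\QQ^r}f\ge\frac\gamma8\,e^{-r/(c_0M)}\qquad\text{for all }r\ge0 .
\]
\item[$(2)$] For all integers $n\ge14p\Delta$ and $D\ge\max\{n,M^2\}$, a pure
integer instance with $\PP\subseteq[0,D]^n$ such that
$\QQ^r\not\subseteq\conv(\F(k))$ for all $r\le c_0Mn\ln(nD)$.
\end{itemize}
\end{theorem}

The proof occupies the rest of the section. The leader controls a position $t$
in a cube and a height. A cutting set can be escaped by changing one coordinate
of $t$ by $\pm1$. The height therefore decays as slowly as the survival
probability of a random walk that must cover a distance of order $k\Delta$ in
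each of $p$ coordinates in turn.

\subsection{The Follower's Problem}

If $k\le4$, let $K=1$. If $k\ge5$, choose the integer $L\ge0$ with
$\Delta^L\le k/5<\Delta^{L+1}$, and let
$\kappa=\lfloor k/(5\Delta^L)\rfloor$ and $K=\kappa\Delta^L$. In both cases,
$k/10\le K\le k$. Put
\[
\rho=\lfloor\Delta/4\rfloor,\qquad R=K\rho,\qquad N=pR^2,\qquad
T=\lfloor N/2\rfloor .
\]
Since $\rho\ge\Delta/7$ and $N\ge2$, we have
\begin{equation}\label{eq:T}
N\le M/16,\qquad T\ge N/3\ge M/14700 .
\end{equation}
Let $R_i=R$ for $i<p$, and $R_p=2R$. The linking variables are the coordinates
of an integer vector $t\in[-2R,2R]^p$. We allow the leader's variables to be
negative, since a translation makes them nonnegative.

The follower packs \emph{items}, which come in $2p$ \emph{classes}
$(i,\sigma)\in[p]\times\{\pm1\}$. For each class and each integer
$a\in[-2\rho,2\rho]$, the variable $y_{i,\sigma,a}\in\Z_+$ counts the items of
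that class with parameter $a$. For all $i\in[p]$ and $\sigma\in\{\pm1\}$, we
impose
\begin{align}
\sum_{\sigma',a}(2\rho+\sigma a)\,y_{i,\sigma',a}
 +3\rho\sum_a y_{i+1,\sigma,a}&\le2R+\sigma t_i,\label{eq:cap}\\
\sigma\sum_{\sigma',a}a\,y_{i,\sigma',a}&\le R_i-1,\label{eq:range}
\end{align}
where the second sum in \eqref{eq:cap} is omitted for $i=p$. One more constraint
limits the total number of items to $K$.

If $k\le4$, the follower minimizes the negative of the number of items. If
$k\ge5$, let $\pi=\lceil\sqrt{2p}\,\rceil$ and give the classes distinct labels
in $[\pi]^2$. Add nonnegative integer variables $\eta$ and $\zeta_{o,j,l}$, for
$o\in\{1,2\}$, $j\in[\pi]$ and $0\le l\le L$, together with the constraints
\[
\eta\le\sum_j\zeta_{o,j,0},\qquad
\Delta\,\zeta_{o,j,l-1}\le\zeta_{o,j,l}\quad(l\in[L]),\qquad
\kappa\,\zeta_{o,j,L}\le N_{o,j}.
\]
Here $N_{o,j}$ is the number of packed items whose class has a label with $o$th
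entry $j$. The follower minimizes $-\eta$.

We write $y$ for the vector of all follower variables. The solution $y=0$ is
feasible for every $t$ in the cube, and the linear constraints bound each
variable by $K$. Since $L\le\sqrt p$, we have $2\pi(L+1)\le10p$. Therefore
$m_2\le14p+3\le16p$ and $n_2\le2p(\Delta+1)+10p+1\le6p\Delta$. All coefficients
are at most $\Delta$ in absolute value, and \eqref{eq:V} gives $V\le18M$.

\begin{proposition}\label{prop:follower}
Let $t\in[-2R,2R]^p$ be integer.
\begin{itemize}
\item[$(1)$] Let $v$ be a feasible solution of the follower at $t$ with $dv<0$.
Then there are an index $i$ and an integer $E$, both determined by $v$ alone,
such that $t_i=E$, $|t_i|<R_i$ and, if $i>1$, $|t_{i-1}|\ge R$.
\item[$(2)$] If $|t_p|<2R$, then such a solution exists with $\norm v_1\le k$.
\end{itemize}
\end{proposition}

\begin{proof}
(1) We claim that $v$ packs exactly $K$ items, all from one class. This is clear
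for $k\le4$. For $k\ge5$, we have $\eta\ge1$. For each $o$, some $j_o$ then has
$\zeta_{o,j_o,0}\ge1$, and hence $N_{o,j_o}\ge\kappa\Delta^L=K$. At most $K$
items are packed, so there are exactly $K$, and all have the label $(j_1,j_2)$.

Let $(i,\sigma)$ be their class and $E$ the sum of their parameters. The two
constraints \eqref{eq:cap} for $i$ read $2R\pm E\le2R\pm t_i$, so $t_i=E$. The
constraints \eqref{eq:range} give $|E|<R_i$. If $i>1$, then \eqref{eq:cap} for
$(i-1,\sigma)$ reads $3R\le2R+\sigma t_{i-1}$.

(2) Let $i$ be the least index with $|t_i|<R_i$. If $i>1$, choose $\sigma$ with
$\sigma t_{i-1}\ge R$, and otherwise let $\sigma=1$. Write $t_i$ as a sum of $K$
integers in $[-2\rho,2\rho]$, and pack the corresponding items of class
$(i,\sigma)$. The constraints considered in (1) hold. The remaining constraints
\eqref{eq:cap}--\eqref{eq:range} have left-hand side $0$ and hold as well. This
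settles the case $k\le4$.

For $k\ge5$, let $(j_1,j_2)$ be the label of the class. Set $\eta=1$ and
$\zeta_{o,j_o,l}=\Delta^l$, and set the other auxiliary variables to $0$. The
1-norm is at most $K+1+\frac83\Delta^L\le5K\le k$.
\end{proof}

\subsection{The Leader's Problem}

Let $q$ and $\beta$ be positive integers. Put $J^*=q\beta-1$ and
$H=2pR\,4^{J^*}$. Besides $t$, the leader chooses $h\in\R^q$ subject to
\[
\norm h_\infty\le N4^\beta,\qquad
\ell(h):=\sum_{j=1}^q4^{\beta(j-1)}h_j\le H(2R-|t_p|).
\]
We use two versions of this problem.
\begin{itemize}
\item In the \emph{integer version}, $h\in\Z^q$. For $0\le J\le J^*$, let
$u_J=4^{J\bmod\beta}\,\mathbf e_{\lfloor J/\beta\rfloor+1}$, where
$\mathbf e_j$ is a unit vector.
\item In the \emph{continuous version}, $q=\beta=1$ and $h$ is real. For all
integers $J\le J^*=0$, let $u_J=4^J$.
\end{itemize}
In both versions, $\ell(u_J)=4^J$ and $\norm{u_J}_\infty\le4^{\beta-1}$. Define
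\[
f(t,h,y)=\ell(h)-2RH\,\mathbf 1^\top y,\qquad
\gamma=\max_\PP f\le2RH=4N4^{J^*}.
\]
Then $f\le0$ on $\F(k)$. This is clear if $y\ne0$. If $y=0$, then
Proposition~\ref{prop:follower}(2) forces $|t_p|=2R$, so $\ell(h)\le0$.

At a vertex $t$ of the cube, $y=0$ is optimal for the follower by
Proposition~\ref{prop:follower}(1). Taking convex combinations, we obtain for
all $r$ that
\begin{equation}\label{eq:base}
(t,h,0)\in\conv(\F)\subseteq\QQ^r\quad\text{if }t\in[-2R,2R]^p,\ h\in\Z^q,\
\ell(h)=0,\ \norm h_\infty\le N4^\beta .
\end{equation}
In particular, $(t,0,0)\in\QQ^r$. So if $(t,h,0)\in\QQ^r$, then
$(t,\alpha h,0)\in\QQ^r$ for $0\le\alpha\le1$. We refer to this as
\emph{scaling}.

\subsection{Points that Survive}

Call $t\in\Z^p$ a \emph{state} if, for some $i\in[p]$,
\[
|t_1|=\dots=|t_{i-1}|=R,\qquad|t_i|\le R,\qquad t_{i+1}=\dots=t_p=0 .
\]
Every state has $\norm t_2^2\le N$. Put $\varphi(t)=2N-\norm t_2^2\in[N,2N]$.
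Let $\mathcal A(J,r)$ be the assertion that $(t,\varphi(t)u_J,0)\in\QQ^r$ for
all states $t$. Then $\mathcal A(J^*,0)$ holds, since $|t_p|\le R$ and
$\varphi(t)4^{J^*}\le HR$.

\begin{proposition}\label{prop:phase}
If $\mathcal A(J,r)$ holds and $u_{J-1}$ is defined, then $\mathcal A(J-1,r+T)$
holds.
\end{proposition}

\begin{proof}
We omit the coordinate $y=0$. We first show by induction on $j=0,\dots,T$ that
\begin{equation}\label{eq:walk}
\big(t,(\varphi(t)-j)u_J\big)\in\QQ^{r+j}\qquad\text{for all states }t .
\end{equation}
The case $j=0$ is the hypothesis. Assume \eqref{eq:walk} for some $j<T$, fix a
state $t$, and let $z=(t,(\varphi(t)-j-1)u_J)$. This point satisfies the
integrality requirements, and it lies in $\QQ^{r+j}$ by scaling. It remains to
show that $z\in\conv(\QQ^{r+j}\setminus\C)$ for each cutting set $\C$ that
contains $z$.

By \eqref{eq:face} and Proposition~\ref{prop:follower}(1), such a set has an
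index $i$ with $|t_i|<R_i$ and, if $i>1$, $|t_{i-1}|\ge R$. Moreover, $\C$
contains no point $(t',h')$ of the face with $t'$ integer and $t_i'\ne t_i$.
There are two cases.

\emph{Case 1: some coordinate of $t$ is less than $R$ in absolute value.} Let
$i^*$ be the first such coordinate. All later coordinates are $0$. The condition
$|t_i|<R_i$ excludes $i<i^*$, and the condition $|t_{i-1}|\ge R$ excludes
$i>i^*$. So $i=i^*$, and $t\pm\mathbf e_i$ are states. The average of the two
numbers $\varphi(t\pm\mathbf e_i)$ is $\varphi(t)-1$. Hence $z$ is the midpoint
of the two points
\[
\big(t\pm\mathbf e_i,\ (\varphi(t\pm\mathbf e_i)-j)u_J\big)
\in\QQ^{r+j}\setminus\C .
\]

\emph{Case 2: all coordinates of $t$ equal $\pm R$.} Then $\varphi(t)=N$, and
$z$ is the midpoint of
\[
\big(0,(2N-2j-2)u_J\big)\quad\text{and}\quad(2t,0).
\]
The first point lies in $\QQ^{r+j}$ by \eqref{eq:walk} for the state $0$ and by
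scaling. The second does so by \eqref{eq:base}. Neither lies in $\C$, because
$t_i\notin\{0,2t_i\}$. This proves \eqref{eq:walk}.

Since $T\le N/2\le\varphi(t)/2$, scaling now gives
$(t,\frac12\varphi(t)u_J)\in\QQ^{r+T}$. The vector $h=N(4u_{J-1}-u_J)$ satisfies
the conditions of \eqref{eq:base}, and $\frac12\varphi(t)\le N$. So
$(t,\frac12\varphi(t)(4u_{J-1}-u_J))\in\QQ^{r+T}$, again by scaling. The
midpoint of these two points is $(t,\varphi(t)u_{J-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:phase} $j$ times and consider the state $t=0$.
Whenever $u_{J^*-j}$ is defined, this gives
\begin{equation}\label{eq:gap}
\max_{\QQ^{jT}}f\ge2N4^{J^*-j}\ge\tfrac12\gamma\,4^{-j}>0 .
\end{equation}

(1) In the continuous version, \eqref{eq:gap} holds for all $j\ge0$. With
$j=\lceil r/T\rceil$, we get $\max_{\QQ^r}f\ge\frac\gamma8\,4^{-r/T}$. The claim
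follows from \eqref{eq:T}.

(2) Take the integer version with $q=n-p-n_2\ge n/2$ and
$\beta=\lfloor\log_4(D/(2N))\rfloor$. Since $D\ge M^2\ge64N^2$, we have
$4^\beta\ge D/(8N)\ge\sqrt D$. Hence $\beta\ge1$ and
$\ln(nD)\le2\ln D\le6\beta$. Each variable ranges over an interval of length at
most $2N4^\beta\le D$, so $\PP\subseteq[0,D]^n$ after translating the leader's
variables.

By \eqref{eq:gap} with $j=J^*$, the set $\QQ^r$ contains a point with $f>0$ for
all $r\le J^*T$. Finally,
\[
J^*T\ge\frac{q\beta}2\,T\ge\frac{n\ln(nD)}{24}\cdot\frac M{14700}
\ge c_0Mn\ln(nD).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conc}

Cuts from short improving directions, combined with integrality, lead from the
LP relaxation to the $k$-opt hull at a geometric rate, whether or not the
follower has continuous variables. For integer followers, the rate and the pure
integer rank bound are tight in the parameter range of Theorem~\ref{thm:lower}.
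On those instances, neither longer directions nor improving solutions help by
more than a constant factor.

The bounds count rounds and are not running times, since each round contains a
full closure and a mixed integer hull. This makes the lower bounds independent
of the MILP cuts a solver uses. It leaves open what rate is possible with a few
cuts per round taken from optimal LP bases. We also do not know the correct
dependence on $\Lambda$ for followers with continuous variables.

\end{document}
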